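# Minimum-Volume Binary Encoding in Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least volume spanned by a given majority of the vertices of the unit $n$-cube. We prove that a fraction $1/2+\delta$ of the vertices spans volume at least $1/\log_2(1/\delta)$, provided that $\delta>0$ is below an absolute constant. This is attained when $1/\delta$ is a power of two. In particular, for large $n$, the least volume spanned by $2^{n-1}+1$ vertices is exactly $1/n$. We also prove that discarding a fraction $\varepsilon<1/2$ of the vertices removes volume $O(\varepsilon^3\log^{3/2}(1/\varepsilon))$, in every dimension. In high dimension, this is best possible to within a factor $O(\sqrt{\log(1/\varepsilon)})$.

*Key words and phrases.* 0/1 polytope, volume, binary encoding, isoperimetric inequality.

## Introduction

The reader will need the elements of polytope theory and of relative entropy.

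To model $\kappa$ alternatives with as few 0/1 variables as possible, one takes $n:=\lceil\log_2\kappa\rceil$ and assigns a vertex of $H_n:=[0,1]^n$ to each alternative. The tightest linear relaxation is then the convex hull of the chosen vertices. Coppersmith and Lee [4] asked how these vertices should be chosen. They proposed two criteria: the number of inequalities, and the volume. (Volume as a measure of a relaxation goes back to [11]; see [10] for a recent use.) They solved the problem for the encodings obtained by cropping mutually nonadjacent faces from $H_n$.

Our goal is to minimize the volume over *all* encodings. More than half of the vertices are used, so the question is how little volume a majority of the vertices of a cube can span. We obtain the following answers (Theorem 2.4).

Suppose that a fraction $1/2+\delta$ of the vertices is used, with $\delta$ below an absolute constant. Then the volume is at least $1/\log_2(1/\delta)$, regardless of $n$. So ordinary binary counting is asymptotically optimal as $\delta\to0$, and it is exactly optimal when $1/\delta$ is a large power of two.

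Suppose instead that a fraction $\varepsilon<1/2$ is discarded. Then the volume removed is $O(\varepsilon^3\log^{3/2}(1/\varepsilon))$. In high dimension, discarding a Hamming ball removes $\Omega(\varepsilon^3\log(1/\varepsilon))$. Moreover, Hamming balls are asymptotically optimal on the logarithmic scale as $\varepsilon\to0$, uniformly in $n$, provided that at least two vertices are discarded.

Earlier work on such polytopes mostly concerns their inequalities. Gillmann and Kaibel [7] showed that binary counting gives $O(n)$ facets, and [1] gives extended formulations when arbitrary vertices are discarded. As for volume, Blichfeldt's inequality [2] gives the lower bound $(\kappa-n)/n!$, and Dyer, Füredi and McDiarmid [5] treated random vertices. Talagrand's inequality [14] places most vertices *near* the hull of a dense set, but it does not place points *inside* the hull. We know of no earlier lower bound that stays positive as $n\to\infty$ at every fixed density above $1/2$.

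The closest analogue of our second result is the dilation inequality of Landau and Shepp [9] for convex sets in Gaussian space. It suggests the exponent 3, which is the ratio of the variances of the uniform distributions on $\{0,1\}$ and on $[0,1]$.

## 1. The Problem

Let $2^{n-1}<\kappa<2^n$, and let $k:=2^n-\kappa$. A set $A\subseteq\{0,1\}^n$ has *density* $|A|/2^n$ and *volume* $v(A):=\operatorname{vol}(\operatorname{conv}A)$. We seek
$$V=V(n,\kappa):=\min\{v(A):\ A\subseteq\{0,1\}^n,\ |A|=\kappa\}.$$
Writing $\log$ for the natural logarithm, we put
$$\delta:=\kappa/2^n-1/2,\qquad d:=\log_2(1/\delta),\qquad \varepsilon:=k/2^n,\qquad L:=\log(1/\varepsilon).$$

A facet of $H_n$ has density $1/2$ and volume $0$. Adding one vertex gives a pyramid of volume $1/n$. Other sets can do equally well: for $n=4$ and $\kappa=9$, a product of two triangles also has volume $1/4$.

The encodings of [4] are far from optimal at both ends of the range. Cropping a face of codimension $j$ discards a fraction $2^{-j}$ of the vertices and removes volume $1/j!$. So if the largest cropped face has codimension $j$, the volume removed is at most $\varepsilon2^j/j!$. Since $2^{-j}\le\varepsilon$, this vanishes faster than any power of $\varepsilon$. Also $j\ge d-1$, by [4, Lemma 2.2]. Hence, as $\delta\to0$, the volume of those encodings tends to 1, whereas $V$ tends to 0.

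Notation: The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. Relative entropy is $D(\cdot\|\cdot)$, where a number in $[0,1]$ stands for a Bernoulli law. For $x\in H_n$, let $\mu_x$ be the product measure on $\{0,1\}^n$ with mean $x$. Let $\operatorname{logit}m:=\log(m/(1-m))$, and
$$h(m):=-m\log m-(1-m)\log(1-m),\qquad J(m):=\log2-h(m),$$
$$I(m):=\sup_\lambda\Big(\lambda m-\log\int_0^1e^{\lambda u}\,du\Big).$$
Both $I$ and $J$ are symmetric about $1/2$, and $J(m)\ge(1-2m)^2/2$. Every law on $[0,1]$ with mean $m$ has relative entropy at least $I(m)$ with respect to the uniform law. Testing with $\lambda=-1/m$, and with the uniform law on $[0,2m]$, gives
$$\log(1/m)-1\le I(m)\le\log(1/m)\qquad(0<m\le1/2).\tag{1.1}$$
When $k\ge2$, we define $\xi\in(0,1/2)$ by $nh(\xi)=\log k$; equivalently, $nJ(\xi)=L$.

We use three known facts.

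- **(F1)** (Feige [6].) If $S$ is a sum of independent nonnegative random variables, each of mean at most 1, then $\Pr(S<\mathbb ES+s)\ge\min\{s/(1+s),1/13\}$ for all $s>0$.
- **(F2)** (Berry–Esseen.) If $S$ is a sum of independent centered random variables, each bounded by $B$ in absolute value, and $S$ has variance $\sigma^2>0$, then its distribution function is within $B/\sigma$ of that of $N(0,\sigma^2)$.
- **(F3)** (See [12].) A log-concave probability density on $\mathbb R$ with variance $\sigma^2$ is at least $c/\sigma$ within distance $c\sigma$ of its mean.

## 2. The Solution

Two simple encodings supply the upper bounds on $V$. The work lies in the lower bounds.

For small $\varepsilon$, we round a random point of the removed region to a discarded vertex, and compare entropies. For small $\delta$, we map $H_n$ into $\operatorname{conv}A$ by a triangular map, and estimate the Jacobian. One such map shows that a set of small volume, once compressed, is close to a facet. A second map compares it with a pyramid. The delicate point is that vertices may be missing from the facet. The bound for small $\varepsilon$ shows that omitting them never pays.

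We begin with a standard compression. Call $A$ a *down-set* if changing a 1 to a 0 in a member always gives a member.

**Lemma 2.1.** *The minimum $V$ is attained by a down-set. The hull of a down-set is cut from $H_n$ by finitely many inequalities $a\cdot x\le b$ with $a\ge0$.*

*Proof.* Fix a coordinate $i$. Slide each chord of $\operatorname{conv}A$ in direction $i$ until it starts at $x_i=0$. This preserves volume. It also preserves convexity, because chord length is concave. The new body contains the set obtained from $A$ by lowering $y_i$ from 1 to 0 whenever the resulting vertex is not in $A$. So this operation preserves $|A|$ and does not increase $v(A)$. Repeating it leads to a down-set.

For a down-set, replacing the negative coefficients of a valid inequality by zeros keeps it valid, and does not weaken it on $H_n$. □

The next lemma plays the role of the convexity lemma of Wyner and Ziv [15].

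**Lemma 2.2.** *We have $I\ge3J$. For $\xi\in(0,1/2)$, the ratio $\gamma(\xi):=J'(\xi)/I'(\xi)$ is positive and nondecreasing in $\xi$, and for all $m\in(0,1)$,*
$$J(m)\le J(\xi)+\gamma(\xi)\,(I(m)-I(\xi)).$$
*In particular, $\gamma(\xi)I(\xi)\le J(\xi)$.*

*Proof.* For $m>1/2$, write $2m-1=\tanh s$. Then $J'(m)=2s$, and $I'(m)=2w$, where $\coth w-1/w=\tanh s$. So, for $a>1$, we have $I'(m)/J'(m)<a$ exactly when
$$as\cosh((a-1)s)-\sinh(as)\cosh s>0.$$
The coefficient of $(a-1)^{2j}s^{2j+1}/(2j+1)!$ on the left is
$$(2j+1)a-\frac{a-1}2-\frac{a+1}2\Big(\frac{a+1}{a-1}\Big)^{2j}.$$
This is concave in $j$, vanishes at $j=0$, and tends to $-\infty$. So it is nonnegative up to some $j_0$ and negative afterwards. The series divided by $s^{2j_0+2}$ is therefore decreasing, and $\{s:I'/J'<a\}$ is an initial interval, possibly empty.

As $s\to0$, the ratio $I'/J'$ tends to $I''(1/2)/J''(1/2)=3$. It follows that the ratio is at least 3 and nondecreasing in $s$. Thus $J$ is a concave function of $I$, and the claims follow by symmetry. For the last claim, take $m=1/2$. □

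**PROCEDURE 1**

Given $n$ and $\kappa$, form two encodings, and use the one of smaller volume.

**Case A:** the binary expansions of $0,1,\dots,\kappa-1$.

**Case B:** the $\kappa$ strings of least Hamming weight, with ties broken arbitrarily.

**Lemma 2.3.** *In Case A, $v(A)\le1/\lfloor d\rfloor$. In Case B, if $k\ge2$, then*
$$1-v(A)\ge c\,e^{-nI(\xi)}\big/\sqrt{1+nI(\xi)}.$$
*In Case B, if $n\to\infty$ and $k/2^n\to\varepsilon\in(0,1/2)$, then $1-v(A)\to\Phi(-\sqrt3z)$, where $\Phi$ is the standard normal distribution function and $\Phi(-z)=\varepsilon$. This limit is asymptotic to $(4\pi/\sqrt3)\,\varepsilon^3\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* In Case A, let $j:=\lfloor d\rfloor$, so that $\kappa\le2^{n-1}+2^{n-j}$. Each string begins either with 0 or with the $j$ bits $10\dots0$. So the hull lies in the product of $H_{n-j}$ and a pyramid of volume $1/j$.

In Case B, at most $e^{nh(\xi)}=k$ strings have at most $\xi n$ zeros, so all of these are discarded. Hence $1-v(A)\ge\Pr(S<\xi n)$, where $S$ is a sum of $n$ independent uniform variables on $[0,1]$. Tilt each variable by $e^{-\lambda u}$, with $\lambda>0$ chosen to make its mean $\xi$, and let $\sigma^2$ be its new variance. By (F3), applied to the tilted law of $S$,
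$$\Pr(S<\xi n)=e^{-nI(\xi)}\,\widetilde{\mathbb E}\big[e^{\lambda(S-\xi n)};\,S<\xi n\big]\ge\frac{c\,e^{-nI(\xi)}}{1+\lambda\sigma\sqrt n}.$$
The ratio $\lambda^2\sigma^2/I(\xi)$ is bounded, since it tends to 2 as $\lambda\to0$ and to 0 as $\lambda\to\infty$. This proves the inequality.

Finally, the hull in Case B lies between two consecutive polytopes $\{x\in H_n:\sum x_j\le r\}$ with $r$ an integer. The last assertions follow from the central limit theorem and from $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. □

**Theorem 2.4.** *There are absolute constants $d_0$ and $C$ such that the following hold whenever $2^{n-1}<\kappa<2^n$.*

1. *$V\ge1/\max\{d,d_0\}$. So if $d\ge d_0$, then $1/d\le V\le1/\lfloor d\rfloor$. In particular, $V(n,2^{n-1}+2^{n-d})=1/d$ for all integers $d$ with $d_0\le d\le n$.*
2. *$1-V\le C\varepsilon^3L^{3/2}$.*
3. *If $k\ge2$, then $-\log(1-V)=(1+o(1))\,nI(\xi)$ as $\varepsilon\to0$, uniformly in $n$. If also $\xi\ge\xi_0>0$, then $-\log(1-V)=nI(\xi)+O(\log(2+L))$, with a constant that depends only on $\xi_0$.*

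*Proof.* The upper bounds on $V$ come from Lemma 2.3, together with $3L\le nI(\xi)\le L/\gamma(\xi)$. For the lower bounds, let $A$ be a down-set of size $\kappa$, and let $R:=\{0,1\}^n\setminus A$. We treat clauses (2) and (3) first, because (1) depends on (2).

Fix a system of inequalities as in Lemma 2.1. Call $x\in(0,1)^n$ *good* if it violates an inequality $a\cdot x\le b$ of the system for which one of the following holds:

- all $x_j>3/4$; or
- $\max\{a_j:x_j\le3/4\}$ is attained at an index $i$ with $1/4<x_i\le3/4$.

**Lemma 2.5.** *The good points have volume at least $(1-v(A))/2$.*

*Proof.* Let $x\in(0,1)^n\setminus\operatorname{conv}A$ be a point that is not good. Take the first inequality $a\cdot x\le b$ that it violates, and the first index $i$ that maximizes $a_i$ subject to $x_i\le3/4$. Then $x_i\le1/4$, and $x+e_i/2$ is good.

The map $x\mapsto x+e_i/2$ is a piecewise translation, so it suffices to show that it is injective. Suppose that another such point $x'$ has the same image, say $x+e_i/2=x'+e_j/2$ with $j\ne i$. Then $x_j=x'_j+1/2\le3/4$. So $a_j\le a_i$, and $a\cdot x'\ge a\cdot x>b$. The coordinates that are at most $3/4$ are the same for $x'$ as for $x$, and $1/2<x'_i\le3/4$. Hence $x'$ is good, a contradiction. □

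The following technical lemma lets us round a good point into $R$ while controlling a second, arbitrary, linear form. The combination of tilting and normal approximation is classical; see [5] for its use on the cube.

**Lemma 2.6.** *For each $M\ge0$ there is a $c_M>0$ such that, for every good $x$ and every $\theta\in[-M,M]^n$,*
$$G(x,\theta):=\sum_{y\in R}\mu_x(y)\,e^{-\theta\cdot(y-x)}\ge\frac{c_M}{1+\|\theta\|_2}.$$

*Proof.* Constants in this proof may depend on $M$. Let $a\cdot x\le b$ witness that $x$ is good. There is an index $i$ with
$$x_i>1/4\quad\text{and}\quad a_i(1-x_i)\ge\tfrac14\max_ja_j(1-x_j)>0.\tag{2.1}$$
Indeed, if the maximizing $j$ has $x_j>1/4$, take $i=j$. Otherwise take the index in the definition of goodness.

For $\lambda\ge0$, put $\varphi_j:=\min\{\lambda a_j,M+1\}$, and define $x'$ by
$$\operatorname{logit}x'_j=\operatorname{logit}x_j+\varphi_j-\theta_j.$$
If $\lambda=0$ gives $a\cdot x'\ge a\cdot x$, take $\lambda=0$. Otherwise, by continuity, take $\lambda>0$ with $a\cdot x'=a\cdot x$. In either case,
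$$\varphi\cdot(x-x')=\sum_j(\lambda a_j-\varphi_j)(x'_j-x_j)\ge0,$$
because $\lambda a_j>\varphi_j$ implies $\varphi_j-\theta_j\ge1$.

Let $\Delta:=D(\mu_x\|\mu_{x'})$. Then $\log(\mu_x(y)/\mu_{x'}(y))=\Delta+(\theta-\varphi)\cdot(y-x)$. So, for $Y$ with law $\mu_{x'}$,
$$G(x,\theta)\ge e^{\Delta}\,\mathbb E\big[e^{-\varphi\cdot(Y-x')};\ a\cdot Y\ge a\cdot x'\big].\tag{2.2}$$

The logits of $x_j$ and $x'_j$ differ by at most $2M+1$. Hence $x'_j/x_j$ and $(1-x'_j)/(1-x_j)$ lie between positive constants, and Taylor's formula for $\log(1+e^s)$ gives
$$\Delta\ge c\sum_jx'_j(1-x'_j)(\varphi_j-\theta_j)^2.\tag{2.3}$$

Split the indices other than $i$ into $N_1$, where $\lambda a_j>M+1$, and the remainder $N_2$. For $l=1,2$, put
$$W_l:=\sum_{j\in N_l}a_j(Y_j-x'_j),\qquad Z_l:=\sum_{j\in N_l}\varphi_j(Y_j-x'_j),$$
and let $\sigma_l^2$ be the variance of $Z_l$. By (2.3),
$$\sigma_1\le C\sqrt\Delta,\qquad\sigma_2\le C(\|\theta\|_2+\sqrt\Delta).$$

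Put $g:=a_i(1-x'_i)$. By (2.1), $x'_i\ge c$ and $g\ge c\max_ja_j(1-x'_j)$. Applying (F1) to the variables $a_j(1-Y_j)$, rescaled by this maximum, gives $\Pr(W_l\ge-g/2)\ge c$. By Chebyshev's inequality,
$$\Pr(W_l\ge-g/2,\ Z_l\le C\sigma_l)\ge c\qquad(l=1,2).\tag{2.4}$$

If $\sigma_2>20(M+1)$, then (F2) gives $\Pr(0<Z_2\le20(M+1))\ge c/\sigma_2$. On this event $W_2>0$, since $Z_2=\lambda W_2$. For smaller $\sigma_2$ we use (2.4). In both cases,
$$\Pr(W_2\ge-g/2,\ Z_2\le C)\ge c/(1+\sigma_2).\tag{2.5}$$

The event $Y_i=1$, the event (2.4) for $l=1$, and the event (2.5) are independent. Together they imply $a\cdot Y\ge a\cdot x'$ and $\varphi\cdot(Y-x')\le C(1+\sqrt\Delta)$. So (2.2) gives
$$G(x,\theta)\ge\frac{c\,e^{\Delta-C\sqrt\Delta}}{1+\|\theta\|_2+\sqrt\Delta}\ge\frac{c}{1+\|\theta\|_2}.\qquad\square$$

*(Proof of clauses (2) and (3).)* Let the good points have volume $e^{-\Lambda}$. By Lemma 2.5, $1-v(A)\le2e^{-\Lambda}$, so we need lower bounds on $\Lambda$.

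Let $X$ be a uniformly random good point, and put $m_i:=\mathbb E[X_i\mid X_{<i}]$. The chain rule gives
$$\sum_i\mathbb E\,I(m_i)\le\Lambda.\tag{2.6}$$
Fix $M\ge0$. Let $\theta_i:=\operatorname{logit}m_i$ if this lies in $[-M,M]$, and let $\theta_i:=0$ otherwise. Given $X$, choose $Y\in R$ with probabilities
$$\nu_X(y):=\mu_X(y)\,e^{-\theta\cdot(y-X)}/G(X,\theta).$$
Put $p_i:=\mathbb E[Y_i\mid X_{<i},Y_{<i}]$. Conditioning reduces entropy, and $Y$ takes at most $k$ values. So $\sum_i\mathbb E\,h(p_i)\le\log k$.

Compare the law of $(X,Y)$ with the law in which $Y$ is drawn from $\mu_X$ instead. Under the latter, $Y_i$ has conditional mean $m_i$ given $(X_{<i},Y_{<i})$. Apply the chain rule to the pairs $(X_i,Y_i)$, and keep only $Y_i$ at step $i$. This gives
$$\sum_i\mathbb E\,D(p_i\|m_i)\le\mathbb E\,D(\nu_X\|\mu_X)=-\mathbb E\,\theta\cdot(Y-X)-\mathbb E\log G(X,\theta).$$
Since $\theta_i$ depends only on $X_{<i}$, we have $\mathbb E\,\theta_i(Y_i-X_i)=\mathbb E\,\theta_i(p_i-m_i)$. Therefore
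$$\sum_i\mathbb E\big[h(p_i)+D(p_i\|m_i)+\theta_i(p_i-m_i)\big]\le\log k-\mathbb E\log G(X,\theta).$$

Now $h(p)+D(p\|m)=-p\log m-(1-p)\log(1-m)$. So the bracket equals $h(m_i)$ when $\theta_i=\operatorname{logit}m_i$, and it is at least $\min\{m_i,1-m_i\}$ when $\theta_i=0$. Define $h_M(m):=h(m)$ if $|\operatorname{logit}m|\le M$, and $h_M(m):=\min\{m,1-m\}$ otherwise. By Lemma 2.6 and Jensen's inequality,
$$\sum_i\mathbb E\,h_M(m_i)\le\log k+\tfrac12\log\big(1+\mathbb E\|\theta\|_2^2\big)+C_M.\tag{2.7}$$
Also $\theta_i^2\le C_MI(m_i)$. With (2.6), this yields
$$L\le\sum_i\mathbb E\big[\log2-h_M(m_i)\big]+\tfrac12\log(1+\Lambda)+C_M.\tag{2.8}$$
We make three choices of $M$.

**Case 1: clause (2).** Choose $M$ so that $I(m)\ge3\log2$ whenever $|\operatorname{logit}m|>M$. By Lemma 2.2, $\log2-h_M\le I/3$ everywhere. So $L\le\Lambda/3+\frac12\log(1+\Lambda)+C$. It follows that
$$\Lambda\ge3L-\tfrac32\log(1+3L)-C,$$
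which proves (2).

**Case 2: clause (3), with $\xi\ge\xi_0$.** Here constants may depend on $\xi_0$. Choose $M$ so that $\gamma(\xi_0)I(m)\ge\log2$ whenever $|\operatorname{logit}m|>M$. By Lemma 2.2, for all $m$,
$$\log2-h_M(m)\le J(\xi)+\gamma(\xi)(I(m)-I(\xi)).$$
Since $nJ(\xi)=L$, (2.6) and (2.8) give
$$\gamma(\xi)\,(nI(\xi)-\Lambda)\le\tfrac12\log(1+\Lambda)+C.$$
As $nI(\xi)\le L/\gamma(\xi_0)$, we obtain $\Lambda\ge nI(\xi)-C\log(2+L)$.

**Case 3: clause (3), with $\xi$ small.** Take $M=0$, so that $\theta=0$. Fix $\eta\in(0,1/2)$, and suppose that $\Lambda<(1-2\eta)n\log(1/\xi)$. By (2.6) and Markov's inequality, the expected number of $i$ with $I(m_i)\le(1-\eta)\log(1/\xi)$ is at least $\eta n$. For these $i$, (1.1) gives $h_0(m_i)\ge\xi^{1-\eta}/e$. Since $k\ge2$, (2.7) implies
$$\eta n\xi^{1-\eta}/e\le\log k+C\le Cnh(\xi).$$
This fails for all $\xi$ below some $\xi_0(\eta)$. For such $\xi$, therefore, $\Lambda\ge(1-2\eta)nI(\xi)$, by (1.1). Since $\eta$ is arbitrary and $nI(\xi)\ge3L$, Cases 2 and 3 prove (3).

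We turn to clause (1). The next construction combines a triangular map, in the manner of Knothe [8], with coordinate-by-coordinate sampling, in the manner of Marton [13].

Let $B\subseteq\{0,1\}^n$ be any nonempty down-set. From now on, $\mathbb E$ refers to a uniformly random $Y\in B$, and $p_i:=\mathbb E[Y_i\mid Y_{<i}]$, regarded as a function of the prefix $Y_{<i}$. Then $p_i\le1/2$, and
$$\sum_i\mathbb E\,J(p_i)=\log(2^n/|B|).\tag{2.9}$$

A *rule* is a family of nondecreasing $C^1$ functions $q(\cdot,p):[0,1]\to[0,1]$, for $0\le p\le1/2$, with $\int_0^1q(u,p)\,du=p$. We write $q'$ for the derivative in $u$. Given $u\in H_n$, generate $Y$ sequentially, setting $Y_i=1$ with probability $q(u_i,p_i)$. Write $\mathbb E_u$ for the resulting expectation.

We always have $Y\in B$, because $B$ is a down-set and $q(\cdot,0)=0$. Also $\int\mathbb E_uf\,du=\mathbb Ef$ for every $f$. Put
$$T(u):=\mathbb E_uY\in\operatorname{conv}B.$$
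Under $\mathbb E_u$, the law of $p_i$ depends only on $u_{<i}$. So $T_i$ depends only on $u_1,\dots,u_i$, and
$$\partial_iT_i(u)=\mathbb E_u\,q'(u_i,p_i)\ge0.\tag{2.10}$$

Our first rule is
$$q(u,p):=\omega u^{r},\qquad\omega:=4p(1-p),\quad r:=3-4p.\tag{2.11}$$
It satisfies a reverse hypercontractive inequality, of the kind introduced by Borell [3].

**Lemma 2.7.** *There is an absolute constant $C_1\ge1$ such that, under (2.11), every $f:B\to[0,1]$ satisfies $\int\log\mathbb E_uf\,du\ge C_1\log\mathbb Ef$.*

*Proof.* We first show that, for $0<p\le1/2$ and all real $\lambda$,
$$\int_0^1\log(1-q+qe^\lambda)\,du\ge C_1\log(1-p+pe^{\lambda/C_1}).\tag{2.12}$$
The right side is nonincreasing in $C_1$, so we may treat three ranges of $\lambda$ separately. We have $2pu^3\le q\le\omega u$ and $\log(1-\omega u)\ge\omega\log(1-u)$. So the left side is at least
$$\max\{\lambda+\log(2p)-3,\ -4p\}.$$

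If $\lambda\ge12\log(1/p)$, then the right side with $C_1=12$ is at most
$$\lambda+12\log(p(2-p))\le\lambda+\log(2p)+11\log(3/4)<\lambda+\log(2p)-3.$$
If $\lambda\le-12$, then it is at most $-12p(1-1/e)<-4p$.

In the remaining range, $\lambda=12s$ with $-1\le s\le\log(1/p)$. Let
$$F_p(\lambda):=\log(1-p+pe^\lambda)-p\lambda.$$
This is nonnegative, concave in $p$, and convex in $\lambda$ with its minimum at 0. For $1/2\le u\le3/4$, both $q/p$ and $(1-q)/(1-p)$ are at least $1/4$, so $F_q\ge F_p/4$. Hence
$$\int_0^1F_q(\lambda)\,du\ge F_p(\lambda)/16\ge F_p(s)/16.$$
For $-1\le w\le\log(1/p)$, we have $pe^w/8\le F_p''(w)\le4pe^w$. So $F_p''(\zeta w)\le32e\,F_p''(w)$ for $0<\zeta\le1$, and Taylor's formula gives $F_p(\zeta s)\le32e\,\zeta^2F_p(s)$. With $\zeta=12/C_1$ and $C_1$ large, we get $C_1F_p(\lambda/C_1)\le F_p(s)/16$. This proves (2.12).

Next we show, by induction on $n$, that for $f>0$,
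$$\exp\int\log\mathbb E_uf\,du\ge(\mathbb Ef^{1/C_1})^{C_1}.$$
If $p_1=0$, the step is immediate. Otherwise condition on $Y_1=y$, and put $g_y:=(\mathbb E[f^{1/C_1}\mid Y_1=y])^{C_1}$. Geometric means are superadditive. So, by induction, the geometric mean of $\mathbb E_uf$ over $u_2,\dots,u_n$ is at least
$$(1-q(u_1,p_1))\,g_0+q(u_1,p_1)\,g_1.$$
Now (2.12), with $e^\lambda=g_1/g_0$, completes the step. A limit extends the inequality to $f\ge0$, and $f^{1/C_1}\ge f$ when $f\le1$. □

**Lemma 2.8.** *Let $B$ be a down-set of density at least $1/2$, and let $\eta:=\min_i\mathbb EY_i$. Then $v(B)\ge\eta^{12C_1}$.*

*Proof.* We may assume that $\eta>0$, so that $B$ contains every unit vector. Use (2.11), and write $\omega_i,r_i$ for the values of $\omega,r$ at $p_i$. On the open cube, the all-zero prefix has positive probability. So $\bar\omega_i:=\mathbb E_u\omega_i$ and $\partial_iT_i$ are positive there. Hence $T$ is injective there, and Jensen's inequality gives
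$$\log v(B)\ge\sum_i\int\log\partial_iT_i\,du.$$

Fix $u_{<i}$, and let $\widetilde{\mathbb E}$ be $\mathbb E_u$ reweighted by $\omega_i/\bar\omega_i$. By (2.10), $\partial_iT_i=\bar\omega_i\,\widetilde{\mathbb E}[r_iu_i^{r_i-1}]$. We have
$$r-1-\log r\le(r-1)^2/2=2(1-\omega),$$
and $\widetilde{\mathbb E}\omega_i\ge\bar\omega_i$. So, by Jensen's inequality again,
$$\int_0^1\log\partial_iT_i\,du_i\ge\log\bar\omega_i-\widetilde{\mathbb E}[r_i-1-\log r_i]\ge\log\bar\omega_i-2(1-\bar\omega_i)\ge3\log\bar\omega_i.$$
By Lemma 2.7, $\log v(B)\ge3C_1\sum_i\log\mathbb E\omega_i$.

Now $\mathbb E\omega_i\ge\mathbb Ep_i\ge\eta$, and $\eta\le1/2$. Concavity of the logarithm on $[\eta,1]$ gives
$$\log\mathbb E\omega_i\ge2(1-\mathbb E\omega_i)\log\eta.$$
Finally, $1-\omega\le2J(p)$, so (2.9) gives $\sum_i(1-\mathbb E\omega_i)\le2\log2<2$. □

The last lemma is the exact comparison with a pyramid.

**Lemma 2.9.** *There is an absolute constant $\ell_0$ with the following property. Let $A_0$ and $A_1$ be the sections of a down-set $A$ at $x_1=0$ and $x_1=1$. If $A_1$ has density $2^{-\ell}$ with $\ell\ge\ell_0$, and $b:=1-v(A_0)\le1/2$, then*
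$$v(A)\ge\frac{e^{-3h(b)}}{\ell+1}.$$

*Proof.* Apply the construction to $B=A_1$, in dimension $n-1$, with a second rule:
$$q(u,p):=u^r,\qquad r:=(1-p)/p,$$
and $q(u,0):=0$. For $0<t<1$, put
$$\tau:=-\log(1-t),\qquad\chi_t(p):=-\int_0^1\log(1-t+tq'(u,p))\,du.$$
Write $g=g(p):=h(p)/\log2$. We claim that there are absolute constants $t_0\in(0,1/2]$ and $C_2$ such that
$$\chi_t(p)\le\tau\big(1-g+C_2\,g(1-g)\big)\quad\text{for all }t,\tag{2.13}$$
$$\chi_t(p)\le\tau\big(1-g-\tfrac12g(1-g)\big)\quad\text{for }t\le t_0.\tag{2.14}$$
Both hold with equality at $p=0$. Note also that $(r-1)^2=O(1-g)$ when $p$ is bounded away from 0.

For (2.13), we always have $\chi_t\le\tau$, which suffices if $g\le1/2$. If $g>1/2$, then concavity of the logarithm gives
$$\chi_t\le-t\int\log q'=t(r-1-\log r)\le C\tau(1-g),$$
which again suffices.

For (2.14), let $t\le1/2$, so that $\tau\le t/(1-t)\le1$. Then
$$\tau-\chi_t=\int\log\Big(1+\frac{t}{1-t}\,q'\Big)\ge\tau\int\log(1+q').$$
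For $p\le1/6$, we have $q'\ge c/p$ on $[1-3p,1]$. So the last integral is at least $3p\log(c/p)$. Since $3>3/(2\log2)$, this exceeds $3g/2$ for all $p$ below an absolute constant $p_0$. That proves (2.14) for $p<p_0$.

For $p\ge p_0$, we use $\int q'=1$, and $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. These give
$$\chi_t\le t^2\int(q'-1)^2=\frac{t^2(r-1)^2}{2r-1}\le Ct^2(1-g).$$
For small $t_0$ this is at most $\tau(1-g)/2$, and (2.14) follows.

Now consider $\Psi_t(u):=(1-t)u+tT(u)$. By (2.10), it maps $H_{n-1}$ injectively into itself. So its Jacobian $\mathcal J_t=\prod_i(1-t+t\,\partial_iT_i)$ has integral at most 1.

By (2.9), $\sum_i\mathbb E[1-g(p_i)]=\ell$. Put $s:=\sum_i\mathbb E[g(p_i)(1-g(p_i))]$. Jensen's inequality and the claim give
$$\int\log\mathcal J_t\ge-\sum_i\mathbb E\,\chi_t(p_i)\ge-\tau\ell_t,\qquad
\ell_t:=\begin{cases}\ell-s/2,&t\le t_0,\\ \ell+C_2s,&t>t_0.\end{cases}$$

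Let $K:=\operatorname{conv}A_0$, and let $w_t$ be the volume of the section of $\operatorname{conv}A$ at $x_1=t$. This section contains $\Psi_t(K)$, so $\int_K\mathcal J_t\le w_t$. Applying Jensen's inequality separately on $K$ and on its complement gives
$$\int\log\mathcal J_t\le(1-b)\log\frac{w_t}{1-b}+b\log\frac1b=(1-b)\log w_t+h(b).$$
With $\ell':=\ell/(1-b)$, and using $e^z\ge1+z$, we conclude that
$$w_t\ge e^{-2h(b)}(1-t)^{\ell_t/(1-b)}\ge e^{-2h(b)}(1-t)^{\ell'}\Big(1+\frac{\tau(\ell-\ell_t)}{1-b}\Big).$$

We integrate over $t$. The gain for $t\le t_0$ outweighs the loss for $t>t_0$. Indeed, $\int_0^1\tau(1-t)^{\ell'}dt=(\ell'+1)^{-2}$ and $\int_0^1\tau\,dt=1$, so
$$\int_0^1\tau(1-t)^{\ell'}(\ell-\ell_t)\,dt\ge s\Big(\frac1{2(\ell'+1)^2}-\big(C_2+\tfrac12\big)(1-t_0)^{\ell'}\Big)\ge0$$
when $\ell_0$ is large. Hence
$$v(A)=\int_0^1w_t\,dt\ge\frac{e^{-2h(b)}}{\ell'+1}\ge\frac{e^{-2h(b)}(1-b)}{\ell+1}.$$
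Finally, $1-b\ge e^{-h(b)}$ for $b\le1/2$. □

*(Proof of clause (1).)* Suppose that $v(A)<1/d_0$, where $d_0$ is a large constant. We must show that $v(A)\ge1/d$.

By Lemma 2.8, some coordinate, say the first, equals 1 on at most a fraction $d_0^{-1/(12C_1)}$ of $A$. Let the sections $A_0$ and $A_1$ have densities $1-\alpha$ and $\beta$. Then
$$\beta-\alpha=2\delta>0,\qquad0\le\alpha<\beta\le2d_0^{-1/(12C_1)}.$$
Write $\beta=2^{-\ell}$, and let $b:=1-v(A_0)$. If $\alpha=0$, then $b=0$. Otherwise clause (2), applied to $A_0$, gives $b\le C\alpha^3\log^{3/2}(1/\alpha)$. So, when $d_0$ is large enough,
$$b\le1/2,\qquad3h(b)\le\alpha,\qquad\ell\ge\ell_0,\qquad2^\ell\ge2(\ell+1).$$
Lemma 2.9 now gives $v(A)\ge e^{-\alpha}/(\ell+1)$. On the other hand,
$$d=\ell+1-\log_2(1-\alpha2^\ell)\ge\ell+1+\alpha2^\ell\ge(\ell+1)(1+2\alpha)\ge(\ell+1)e^\alpha.$$
Thus $v(A)\ge1/d$, and Theorem 2.4 is proved. □

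Remark: Two questions remain open. We have not made $d_0$ explicit, and we do not know whether $V\ge1/d$ holds for every $\delta$. Nor do we know whether the exponent $3/2$ in clause (2) can be lowered to 1. By Lemma 2.3, it cannot be lowered below 1.
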